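# Truthful Auctions for Automated Bidding without Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Xing et al. (2023) characterized truthful auctions for value-maximizing advertisers whose values are public and whose budget and return on investment (ROI) constraints are private. Impressions in their model arrive in sequence, but their auction fixes the allocation only after seeing all of them. We ask what remains possible when each impression must be allocated on arrival. Impressions are divisible, their sequence is fixed in advance by an adversary, and ROI targets lie in a known interval $[1,H]$.

We first show that, up to the value of one impression, a truthful online auction has a non-increasing threshold ROI function wherever this function is positive. The irregular shapes that are possible offline therefore disappear. We then show that, among auctions that draw a random seed and are truthful for every seed, the optimal competitive ratio against first-best revenue is $\Theta(\sqrt{\log H})$ for $H\ge2$. The lower bound is $\frac12\sqrt{\ln H}$ and holds even with public budgets. The matching auction keeps both constraints private and needs no prior or large-market assumption, although its constant is large. Auctions that always give equal value to identical bidders have ratio at least $2+\ln H$.

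## 1 Introduction

An advertiser who uses automated bidding tells the platform how much she can spend and what return she requires. The platform predicts the value of each impression to her. Xing et al. [2023] turned this division of information into a mechanism design problem with public values and two private constraints, budget and ROI.

They showed that a truthful auction is described by a *threshold ROI function* of the budget. This function need not be monotone, so the types that receive equal value can form irregular groups. They also proposed a truthful auction built on a *critical ROI*, which expresses a bidder's budget on the scale of ROI.

That critical ROI is computed in hindsight. Their auction assigns all impressions provisionally and then takes some back from bidders who have won too much. An impression that has been shown cannot be taken back. This raises our question: *which threshold ROI functions can be realized when impressions are allocated on arrival, and how much revenue does this requirement cost?*

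Truthfulness and online allocation are each cheap on their own. With all impressions known, a truthful market-clearing mechanism earns half of the first-best revenue [Liu et al., 2026]. With all constraints known, the problem is fractional AdWords, and an online algorithm earns a $1-1/e$ fraction [Mehta et al., 2007].

Together they admit no guarantee independent of the ROI range. A bidder with a low ROI target uses up her budget early. She must nevertheless keep receiving impressions, since she could have obtained them by reporting a higher target. These impressions bring no further revenue, and they cannot be postponed because the sequence may end at any time.

Our contributions are as follows. Throughout, items are divisible, the adversary does not see the random seed, and ROI targets lie in a known interval $[1,H]$.

- We determine the cumulative value functions of truthful online auctions, up to one item and below the cap $BH$ for budget $B$. They are the functions generated by a critical ROI (Theorem 3.1).
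- We prove that every truthful online auction has competitive ratio at least $\frac12\sqrt{\ln H}$ (Theorem 3.4). The bound rises to $2+\ln H$ if identical bidders must receive equal value under every seed (Theorem 3.5).
- We design an online auction that is truthful in budget and ROI for every seed and is $O(\sqrt{\log H})$-competitive for $H\ge 2$, whatever the numbers of bidders and items (Theorems 4.1 and 5.1). This is our main result, and it is optimal up to a constant factor.

## 2 Preliminaries

We first recall the auction model and then add the requirement that items be allocated on arrival.

### 2.1 Auction Model

There are $n$ bidders and $m$ items. Bidder $i$ has a public value $v_{i,j}\ge0$ for item $j$. Unlike Xing et al., we allow zero values. Her private type is $t_i=(B_i,R_i)$, with budget $B_i\ge0$ and ROI target $R_i\in[1,H]$, where $H>1$ is known. Any known range $[\rho_i,H\rho_i]$ reduces to this one by rescaling her values.

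Given the reported types, an auction chooses fractions $a_{i,j}\ge0$ with $\sum_i a_{i,j}\le1$ and payments $p_i\ge 0$. As in Xing et al., the fractions may be read as probabilities, with the constraints applied to the resulting expectations. The cumulative value of bidder $i$ is $v_i=\sum_j a_{i,j}v_{i,j}$. Her utility is $v_i$ if

$$p_i\le\min\{v_i/R_i,\;B_i\},\tag{1}$$

and $-\infty$ otherwise.

**Definition 2.1.** An auction is *truthful* if, for every value matrix and all reports of the other bidders, reporting the true type satisfies (1) and maximizes the bidder's utility.

We say that a type *can mimic* a report if the outcome of that report satisfies (1) for this type. In a truthful auction, a type receives at least the value of every report that it can mimic.

The benchmark is the first-best revenue, which equals the optimal liquid welfare:

$$\mathrm{OPT}=\max_{a}\sum_i\min\Big\{\sum_j a_{i,j}v_{i,j}/R_i,\;B_i\Big\}.$$

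We fix an optimal allocation $x$ and discard any excess value. Thus $\sum_jx_{i,j}v_{i,j}\le B_iR_i$ for every $i$, and $\mathrm{OPT}=\sum_{i,j}x_{i,j}v_{i,j}/R_i$.

### 2.2 Online Auctions

Bidders report once, before the first item arrives. The values $(v_{i,j})_i$ are revealed when item $j$ arrives.

**Definition 2.2.** An auction is *online* if the allocation of each item does not depend on the values of later items.

An auction may draw a random *seed* at the start, as Xing et al. do for the rank scores in their experiments. We require it to be feasible, online and truthful for every seed, so the seed can be shown to the bidders. An auction without a seed is *deterministic*.

An auction is *$\alpha$-competitive* if $\alpha\cdot\mathbb E[\sum_ip_i]\ge\mathrm{OPT}$ for all $n$, $m$, type profiles and value matrices. The expectation is over the seed. Maxima over empty sets are $0$, and $y^+=\max\{y,0\}$.

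## 3 Characterization of Online Truthfulness

The results of this section rest on one observation. The cumulative value after $j$ items equals the final value on the matrix in which all later items are worthless. Hence the incentive constraints apply to every prefix of the sequence. All proofs are in Appendix A.

### 3.1 Structures of Online Allocation Rules

Fix a seed, a value matrix, a bidder $i$ and the other reports. Write $v(B,R)$ for her cumulative value when she reports $(B,R)$, and let

$$U(r)=\sup_B v(B,r),\qquad \Delta=\max_j v_{i,j}.$$

A bidder with a very large budget and target $r$ reaches the value $U(r)$ in steps of size at most $\Delta$. A bidder with a smaller budget can mimic her on every prefix that she can afford. This determines almost the whole function $v$.

**Theorem 3.1.** *In a truthful online auction, let $W(B,R)=\sup_{R\le r\le H}\min\{U(r),Br\}$. Then for every type $(B,R)$,*

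$$W(B,R)-\Delta\;\le\;\min\{v(B,R),BH\}\;\le\;W(B,R).$$

The cap $BH$ does not affect revenue, since at this value every type with budget $B$ can be charged her whole budget.

The function $W$ has the form used in the auction of Xing et al. The critical ROI is the point where the non-increasing curve $U(r)$ meets the line $Br$. A bidder whose target lies above it receives $U(R)$. A bidder whose target lies below it receives $B$ times the critical ROI.

Following Xing et al., let $\operatorname{thr}(B)=\sup\{R\in[1,H]:v(B,R)\ge BR\}$, with value $0$ if the set is empty. Their characterization only requires $B\cdot\operatorname{thr}(B)$ to be non-decreasing. Online, the threshold itself can hardly increase.

**Corollary 3.2.** *In a truthful online auction, if $0<B<B'$ and $\operatorname{thr}(B)>0$, then $\operatorname{thr}(B')\le\operatorname{thr}(B)+\Delta/B$.*

Conversely, rules of this form are truthful. The next lemma is a finite version of the critical ROI construction of Xing et al., with their maximum payment rule.

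**Lemma 3.3.** *Let $\Gamma\subset(0,\infty)$ be finite, and let $U:\Gamma\to\mathbb R_{\ge0}$ not depend on the bidder's report. Give the report $(B,R)$ the value $w=\max_{r\in\Gamma,\,r\ge R}\min\{U(r),Br\}$ and charge $\min\{w/R,B\}$. This rule is truthful.*

### 3.2 Limits on Revenue

Suppose an item is meant for a bidder with a high target, and $z$ bidders with low targets have had the same values as she has so far. If she lowered her target, she would be indistinguishable from them. On average she can therefore receive only a $1/(z+1)$ share of what has arrived.

The same $z$ bidders can play this role at each of about $\ln H$ scales of ROI, while paying their budgets only once. Balancing the two effects gives a square root.

**Theorem 3.4.** *Every truthful online auction has competitive ratio at least $\frac12\sqrt{\ln H}$, even if all budgets are public and equal.*

The only incentive property used in the proof is that a bidder's expected value does not fall when she lowers her target. The bound therefore also holds for auctions that are truthful only in expectation over the seed.

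Call an auction *symmetric* if, for every seed, two bidders with equal reports and equal values for all items receive equal cumulative value. In a symmetric auction, Theorem 3.1 lets bidders with tiny budgets hold back a bidder with a large one.

**Theorem 3.5.** *With private budgets and ROI targets, every symmetric truthful online auction has competitive ratio at least $2+\ln H$.*

## 4 Truthful Online Auction Design

Theorem 3.1 suggests maintaining a critical ROI for each bidder as items arrive, and giving each item to the highest *virtual bid*, that is, value divided by critical ROI. This rule is not truthful (Appendix B). A bidder's early wins leave her rivals with more budget, so her report changes the competition she meets later.

Our auction removes this feedback. Prices come from sampled bidders, and the bidders who are served choose in a fixed order.

The fixed order creates a different problem, because a low bidder may take an item before a much higher bidder has her turn. The price must be high enough to stop earlier bidders with constant probability, and low enough to be covered by revenue. Bids in turn depend on past prices. We therefore lower the price in stages. Each stage reads the bids of fresh samples that have faced the same prices as the bidders being served.

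**Parameters and groups.** Let $K=\lceil\log_2H\rceil$. The *levels* are $\Gamma=\{1,2,4,\dots,2^K\}$. Let $k$ be the least integer with $4^k\ge K+6$, and let $G=2^{k+2}$. Then

$$k\ge2,\qquad 16(K+1)\le G^2<64(K+6).\tag{2}$$

There are $G$ *market groups* $A_1,\dots,A_G$, with union $N$, and $G$ *sample groups*. We fix disjoint families $\mathcal S_1,\dots,\mathcal S_k$ of sample groups with $|\mathcal S_s|=2^{s+1}-1$. These sizes sum to less than $G$.

**Offers.** Each item passes through stages $k+1,k,\dots,0$, in this order. An *offer* to bidder $i$ consists of a fraction $q$ of the current item $j$ and a level in $\Gamma$. Its *worth* is $qv_{i,j}$.

At any moment, $U_i^s(r)$ denotes the total worth of the offers made to $i$ so far, over all items, that have level at least $r$ and were made in stages numbered at least $s$. We write $U_i=U_i^0$, which counts all stages, and define

$$W_i(B,R)=\max_{r\in\Gamma,\,r\ge R}\min\{U_i(r),Br\}.$$

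**Reservations.** When bidder $i$ receives an offer of worth $u$ and level $r$ in stage $s$, the auction *reserves* for her a part of worth

$$y=\begin{cases}\min\{u,\;(B_ir-U_i^s(r))^+\}&\text{if }r\ge R_i,\\0&\text{otherwise.}\end{cases}\tag{3}$$

Here $U_i^s$ is evaluated just before the offer. Her *running critical ROI* for stage $s$ is

$$c_i^s=\min\{r\in\Gamma:\ r\ge R_i,\ U_i^s(r)<B_ir\},$$

or $\infty$ if there is no such level.

**Posting a lot.** To *post* a lot of size $q$ at price $\pi$ to a group, we visit its members in order of index. Each member with $v_{i,j}>\pi$ is offered the unreserved part of the lot at level $\max\{r\in\Gamma:v_{i,j}/r>\pi\}$.

Every group has its own copy of each posted lot. Offers and reservations are only bookkeeping, and the item itself is allocated in Line 4 below.

---

**Algorithm 1: Online Auction with Running Critical ROI**

*Seed.* Place each bidder in one of the $2G$ groups, uniformly and independently. Toss an independent fair coin to set $(\gamma,M)=(1,A_1)$ or $(\gamma,M)=(G,N)$.

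*For each arriving item $j$:*

1. **Stage $k+1$.** Take a single lot of size $2^{-k-1}$. Visit all bidders with $v_{i,j}>0$ in decreasing order of $v_{i,j}$, with ties broken by index. Offer each the unreserved part at level $2^K$. Then set
$$T_j^{k+1}=\max\{v_{i,j}:U_i^{k+1}(2^K)<B_i2^K\}.$$
2. **Stages $s=k,\dots,1$.** For $d=1,\dots,4^s$, post to every group a lot of size $2^{-3s-1}$ at price $2^{-d}T_j^{s+1}$. Then record the virtual bids $b_{i,j}^s=v_{i,j}/c_i^s$ of all bidders, and set
$$T_j^s=\min\Big\{T_j^{s+1},\ \max_{S\in\mathcal S_s}\max_{i\in S}b_{i,j}^s\Big\}.$$
3. **Stage 0.** Post to every group a *final lot* of size $1/2$ at price $T_j^1$.
4. **Allocation.** Give each $i\in M$ the least fraction of item $j$ that brings her cumulative value to $W_i(B_i,\gamma R_i)/\gamma$. Other bidders receive nothing.

*Payment.* Charge $p_i=\min\{v_i/R_i,B_i\}$.

---

With $\gamma=1$, one group has the whole supply, which suits bidders who need much value to meet their targets. With $\gamma=G$, every market group has a $1/G$ share. This still collects the budgets of bidders whose targets are far below their critical ROI.

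**Theorem 4.1.** *For every seed, Algorithm 1 is feasible, online and truthful in budget and ROI.*

Each item takes a number of arithmetic operations polynomial in $n$ and $\log H$. The payment formula is non-decreasing over time, so payments can also be collected as items arrive.

## 5 Revenue Analysis

**Theorem 5.1.** *For divisible items and ROI targets in $[1,H]$, Algorithm 1 is $17000\sqrt{\log_2H+7}$-competitive. Hence, for $H\ge2$, the optimal competitive ratio of truthful online auctions with a random seed is $\Theta(\sqrt{\log H})$.*

We have not optimized the constant. The proof has three steps.

First, a bidder often finds the final lot untouched. To touch it, an earlier member of her group must outbid all the sample groups of some stage.

**Lemma 5.2.** *Fix a bidder $i$, an item $j$ and a market group $A$. Conditional on $i\in A$, with probability at least $1/2$ no bidder before $i$ in $A$ reserves a positive part of the final lot of item $j$.*

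Second, reservations are covered by payments. Offers and reservations do not depend on the coin. With $W_i$ evaluated after the last item, put

$$P_i=\min\Big\{\frac{W_i(B_i,R_i)}{R_i},B_i\Big\},\qquad Q_i=\min\Big\{\frac{W_i(B_i,GR_i)}{GR_i},B_i\Big\}.$$

These are the payments of bidder $i$ if she is served with $\gamma=1$ and with $\gamma=G$, respectively. Let $P=\mathbb E\sum_{i\in N}P_i$ and $Q=\mathbb E\sum_{i\in N}Q_i$. By symmetry among the market groups, the expected revenue is

$$\mathrm{Rev}=\tfrac12\,(P/G+Q).\tag{4}$$

The *cost* of a reservation from a posted lot is the reserved fraction times the price. Let $C_i^s$ be the total cost of the reservations of bidder $i$ in stage $s$, over all items.

**Lemma 5.3.** *For every bidder $i$ and $1\le s\le k$, we have $C_i^s\le(k+2)P_i+(K+1)Q_i$.*

The expected cost of one market group in one such stage is therefore at most

$$Z=\frac{(k+2)P+(K+1)Q}{G}.$$

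Third, the final prices are covered by these costs. Each stage either cuts the price by a very large factor or has a lot fully reserved at about the new price.

**Lemma 5.4.** $\ \mathbb E\sum_jT_j^1\le257Z+\mathrm{OPT}/16$.

Together the lemmas give $\mathrm{OPT}=O(P+KQ/G)$. By (4), the ratio is $O(G+K/G)$, which explains why $G$ has order $\sqrt K$.

Without a seed we have only a weaker guarantee, obtained by running a separate greedy allocation for each level.

**Proposition 5.5.** *There is a deterministic truthful online auction that is $2(K+1)(K+2)$-competitive.*

## 6 Related Work

Mechanisms for value maximizers with private financial constraints go back at least to the offline ad scheduling mechanism of Feldman et al. [2008]. Balseiro et al. [2021; 2022] studied Bayesian revenue maximization with ROI constraints, without budgets and with public budgets. Lu et al. [2023] studied worst-case approximations of first-best revenue, including settings with private values. Our model, the threshold and critical ROI, and the maximum payment rule come from Xing et al. [2023].

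The closest revenue guarantee is the offline factor $1/2$ of Liu et al. [2026]. It is related to first-price pacing equilibria [Conitzer et al., 2022] and their incentive properties [Alimohammadi et al., 2023]. Liu et al. also give an online algorithm that approaches their equilibrium with sublinear regret, whereas we require exact truthfulness on every item sequence. Caragiannis et al. [2026] study revenue guarantees for auto-bidding platforms, including an online model in which buyers arrive over time. We know of no earlier competitive analysis of truthful auctions with private budget and ROI under adversarial item arrivals.

Without incentives, our problem is the fractional version of AdWords [Mehta et al., 2007]. Theorem 3.1 says that a bidder's value can hardly depend on her budget until that budget binds. This resembles the budget-oblivious algorithms studied by Udwani [2023].

Online supply has been studied for quasi-linear bidders. Babaioff et al. [2010] and Devanur et al. [2018] proved impossibility results, Goel et al. [2013] implemented the clinching auction online, and Feldman et al. [2023] treated matching with online items. The idea of applying incentive constraints to every prefix of the supply comes from this literature.

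Algorithm 1 uses several known ideas. Setting prices from a random sample of bidders is due to Goldberg et al. [2001]. Learning prices in rounds from fresh groups of bidders appears in truthful combinatorial auctions [Dobzinski, 2016; Assadi and Singla, 2019]. Using a sample maximum as a threshold is standard in secretary problems and prophet inequalities [Azar et al., 2014]. Our last step follows the usual split into prices and surplus [Feldman et al., 2015]. The additional difficulty here is that bids depend on earlier prices. The nested totals $U_i^s$ keep sample groups and market groups exchangeable despite this dependence.

## 7 Conclusion

We have studied truthful auctions with private budget and ROI when divisible impressions must be allocated on arrival. This requirement forces the critical ROI structure, up to one impression and below the cap $BH$. For ROI targets in $[1,H]$, the optimal competitive ratio with a random seed grows as $\Theta(\sqrt{\log H})$, and symmetric auctions cannot attain it.

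The leading constant remains open. So does the optimal deterministic ratio, which our results place between $\Omega(\sqrt{\log H})$ and $O(\log^2H)$.

## A Detailed Proofs for Results

### A.1 Proof of Theorem 3.1

Let $\bar B=\sum_jv_{i,j}$. No report pays more than $\bar B$, so the type $(\bar B,r)$ can mimic every report $(B,r)$. Hence $U(r)=v(\bar B,r)$. Write $v^j$ for the cumulative value after $j$ items.

*First inequality.* Fix $r\in[R,H]$. Let $j\in\{0,\dots,m\}$ be the largest index with $v^j(\bar B,r)\le Br$, and set the values of all later items to zero. On this matrix the report $(\bar B,r)$ pays at most $v^j(\bar B,r)/r\le B$, so the type $(B,R)$ can mimic it. Since the auction is online,

$$v(B,R)\ge v^j(B,R)\ge v^j(\bar B,r).$$

The last term equals $U(r)$ if $j=m$, and it exceeds $Br-\Delta$ otherwise. Thus $v(B,R)\ge\min\{U(r),Br\}-\Delta$. Take the supremum over $r$, and note that $W(B,R)\le BH$.

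*Second inequality.* The case $B=0$ is trivial. Otherwise let $w=v(B,R)$, and let $r$ be the point of $[R,H]$ closest to $w/B$.

The report $(B,R)$ pays at most $\min\{w/R,B\}$. This is at most $w/r$, because either $r=R$ or $r\le w/B$. So the type $(B,r)$ can mimic this report, and $U(r)\ge w$. Also $Br\ge\min\{w,BH\}$. Hence $W(B,R)\ge\min\{w,BH\}$. ∎

### A.2 Proof of Corollary 3.2

If $v(B,R)\ge BR$, then $v(B,1)\ge BR$, because $(B,1)$ can mimic $(B,R)$. Conversely, if $v(B,1)\ge BR$, then $(B,R)$ can mimic $(B,1)$, so $v(B,R)\ge BR$.

Therefore $\operatorname{thr}(B)=\min\{v(B,1),BH\}/B$ whenever $\operatorname{thr}(B)>0$, and likewise for $B'$. The function $W(B,1)/B=\sup_r\min\{U(r)/B,r\}$ is non-increasing in $B$. By Theorem 3.1,

$$\operatorname{thr}(B')\le\frac{W(B',1)}{B'}\le\frac{W(B,1)}{B}\le\operatorname{thr}(B)+\frac\Delta B.\qquad∎$$

### A.3 Proof of Lemma 3.3

A true report satisfies (1) by the payment rule. Suppose that the type $(B,R)$ can mimic a report $(B',R')$ that receives $w'>0$. Write $w'=\min\{U(r),B'r\}$ with $r\in\Gamma$ and $r\ge R'$.

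The payment $\min\{w'/R',B'\}$ is at least $w'/r$. Condition (1) for $(B,R)$ then gives $r\ge R$ and $w'\le Br$. So the true report receives at least $\min\{U(r),Br\}\ge w'$. ∎

### A.4 Proof of Theorem 3.4

Fix an integer $L\ge1$. Put $\lambda=H^{1/L}$, $\kappa=\lambda/(\lambda-1)$ and $z=\lceil\sqrt{\kappa L}\rceil-1$. There are $L$ items and $L+z$ bidders, all with budget $1$. A uniformly random permutation assigns the following roles.

- For $\ell=1,\dots,L$, *buyer $\ell$* has target $\lambda^\ell$. She values item $j$ at $\lambda^j$ if $j\le\ell$, and at $0$ otherwise.
- Each of $z$ *rivals* has target $1$ and values every item $j$ at $\lambda^j$.

Giving item $\ell$ to buyer $\ell$ shows that $\mathrm{OPT}\ge L$.

Suppose buyer $\ell$ alone changes her report to target $1$. Her value does not fall, since the type $(1,1)$ can mimic $(1,\lambda^\ell)$. All her value comes from the first $\ell$ items.

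After this change, permuting the roles of buyer $\ell$ and the $z$ rivals changes neither the reports nor the values of the first $\ell$ items. These $z+1$ roles therefore have the same expected value from those items. Their total is at most $\sum_{j\le\ell}\lambda^j\le\kappa\lambda^\ell$.

So under true reports, buyer $\ell$ has expected value at most $\kappa\lambda^\ell/(z+1)$ and expected payment at most $\kappa/(z+1)$. The expected revenue is at most

$$z+\frac{\kappa L}{z+1}\le2\sqrt{\kappa L}.$$

The same bound holds for some fixed permutation. The competitive ratio is thus at least $\frac12\sqrt{L(1-H^{-1/L})}$, which tends to $\frac12\sqrt{\ln H}$ as $L\to\infty$. ∎

### A.5 Proof of Theorem 3.5

Fix integers $L,z\ge1$ and put $\lambda=H^{1/L}$. Items arrive in phases $0,\dots,L+1$. The total values of the phases are $u_0=1$, $u_\ell=\lambda^\ell-\lambda^{\ell-1}$ for $1\le\ell\le L$, and $u_{L+1}=1$. Each phase consists of identical items, each of value less than $1/(z(z+1))$.

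For $\ell=0,\dots,L$, buyer $\ell$ has type $(1,\lambda^\ell)$. She has the stated values in phases $0,\dots,\ell$ and zero afterwards. There are also $z$ rivals of type $(1/z,1)$, who have the stated values in all phases.

Give phase $\ell$ to buyer $\ell$, and split the last phase equally among the rivals. This shows that

$$\mathrm{OPT}\ge2+L(1-1/\lambda).$$

Fix $\ell$ and set all values after phase $\ell$ to zero. This does not change the value that buyer $\ell$ receives. If she reports $(1/z,1)$, she is identical to the rivals, so by symmetry she receives at most $\lambda^\ell/(z+1)$. Theorem 3.1, applied to her with $r=\lambda^\ell$, gives

$$\min\Big\{U(\lambda^\ell),\frac{\lambda^\ell}{z}\Big\}\le\frac{\lambda^\ell}{z+1}+\Delta<\frac{\lambda^\ell}{z}.$$

Hence $U(\lambda^\ell)<\lambda^\ell/z$, and on the original instance she pays less than $1/z$. The revenue is at most $1+(L+1)/z$ for every seed. Let $z\to\infty$ and then $L\to\infty$. ∎

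### A.6 Proof of Theorem 4.1

The algorithm never reads the values of later items, so it is online.

*Feasibility.* We claim that an offer raises $W_i(B_i,\gamma R_i)$ by an amount between $0$ and the reserved worth $y$. Let the offer have worth $u$, level $r$ and stage $s$.

Consider the term $\min\{U_i(r'),B_ir'\}$ for a level $r'\ge\gamma R_i$. It does not change if $r'>r$. If $r'\le r$, then $r\ge R_i$, and the term rises by

$$\min\{u,(B_ir'-U_i(r'))^+\}\le\min\{u,(B_ir-U_i^s(r))^+\}=y,$$

because $U_i(r')\ge U_i^s(r)$. This proves the claim.

Thus Line 4 gives each bidder at most $1/\gamma$ times the fraction of item $j$ reserved for her. The reservations of one group total at most

$$2^{-k-1}+\sum_{s=1}^k4^s2^{-3s-1}+\frac12=1.$$

Since $M$ consists of $\gamma$ groups, the allocation is feasible.

*Truthfulness.* Fix the seed, the values and the other reports. A bidder outside $M$ receives nothing and pays nothing, so let $i\in M$.

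Her reservations in stages $k,\dots,0$ affect only the later members of her own group, and only in those stages. This is because stage $k+1$ uses only the totals $U^{k+1}$, and Line 2 reads bids only from sample groups. Hence her report can influence her own offers only through stage $k+1$. That stage does not depend on $R_i$, since $2^K\ge R_i$.

Consider a reference run in which her budget is so large that $U_i^{k+1}(2^K)<B_i2^K$ throughout. Let $\hat U$ and $\hat W$ be her final functions in this run. They do not depend on her actual report.

Now let her report $(B,R)$. As long as $U_i^{k+1}(2^K)<B2^K$ holds after each of her offers in stage $k+1$, she reserves these offers in full and is counted in $T_j^{k+1}$. Her offers then agree with those of the reference run. There are two cases.

- The inequality never fails. Then $U_i=\hat U$ at the end.
- It fails at some point. Then the two lists of offers share a prefix whose offers of level $2^K$ have total worth at least $B2^K$. (The prefix is empty if $B=0$.) Both $W_i(B,\gamma R)$ and $\hat W(B,\gamma R)$ then equal $B2^K$ if $\gamma R\le2^K$, and $0$ otherwise.

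In both cases her final value is

$$\frac{\hat W(B,\gamma R)}{\gamma}=\max_{r\in\Gamma/\gamma,\ r\ge R}\min\Big\{\frac{\hat U(\gamma r)}\gamma,\,Br\Big\}.$$

Lemma 3.3, applied with the set $\Gamma/\gamma$, completes the proof. ∎

### A.7 Properties of the Stages

Fix the values and the reports. The remaining proofs use three properties.

**(a)** *Let $1\le s\le k$. If a lot of item $j$ is posted in stage $s$ to the group of bidder $i$ at a price $\pi<b_{i,j}^s$, then this lot is fully reserved.*

We have $v_{i,j}/c_i^s>\pi$, where $c_i^s$ is evaluated after the stage. So she was offered the rest of the lot at a level $r\ge c_i^s\ge R_i$. After the stage,

$$U_i^s(r)\le U_i^s(c_i^s)<B_ic_i^s\le B_ir.$$

The left side includes this offer, so (3) reserved all of it.

**(b)** *If bidder $i$ reserves a positive part of the final lot of item $j$, then $T_j^{k+1}>T_j^1$, and $b_{i,j}^s>T_j^1$ for all $1\le s\le k$.*

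Let $r$ be the level of her offer. Then $r\ge R_i$ and $v_{i,j}/r>T_j^1$, and $U_i(r)<B_ir$ just before the offer. Since $U_i^s\le U_i$, we get $c_i^s\le r$, and so $b_{i,j}^s>T_j^1$. Also $U_i^{k+1}(2^K)\le U_i(r)<B_i2^K$, so $T_j^{k+1}\ge v_{i,j}>T_j^1$.

**(c)** *Let $1\le s\le k$, and fix the members of each group in $\mathcal S_{s+1},\dots,\mathcal S_k$. Then the prices in stages $k,\dots,s$ are fixed for all items. In these stages, the offers, reservations and virtual bids within a group are a function of its member set, and this function is the same for all groups. Those of a given bidder do not depend on the members with larger index.*

Stage $k+1$ does not use the groups. By (3), no stage depends on stages with smaller numbers, even those of earlier items. Given the sequences $T^{k+1},\dots,T^{s+1}$, every group therefore runs stages $k,\dots,s$ on its own, by the same rule and in order of index. The sequence $T^s$ is then determined by the members of the groups in $\mathcal S_s$. The property follows by downward induction on $s$.

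### A.8 Proof of Lemma 5.2

For a group $S$, let $X^s(S)=\max\{b_{i',j}^s:i'\in S,\ i'<i\}$.

Suppose that a bidder before $i$ in $A$ reserves a positive part of the final lot. By (b), $T_j^1<T_j^{k+1}$. So for some $s\in\{1,\dots,k\}$, the price $T_j^1$ equals the largest bid $b^s_{i',j}$ in the groups of $\mathcal S_s$. By (b) again,

$$X^s(A)>X^s(S)\quad\text{for all }S\in\mathcal S_s.\tag{5}$$

Now fix $s$. Condition on $i\in A$ and on the members of each group in $\mathcal S_{s+1},\dots,\mathcal S_k$. The other bidders lie independently and uniformly in the remaining groups. By (c), the $2^{s+1}$ variables $X^s(S)$ with $S\in\mathcal S_s\cup\{A\}$ are exchangeable.

At most one of them is strictly the largest, so (5) has probability at most $2^{-s-1}$. These bounds sum to less than $1/2$. ∎

### A.9 Proof of Lemma 5.3

Let $y_r$ be the total worth reserved for $i$ in stage $s$ from offers of level exactly $r$. It is zero for $r<R_i$, and it is at most the final value of $U_i(r)$.

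It is also at most $B_ir$. Indeed, before each such offer, the worth already counted in $y_r$ is at most $U_i^s(r)$, and (3) adds at most $(B_ir-U_i^s(r))^+$.

An offer of level $r$ has price less than $v_{i,j}/r$. Therefore

$$C_i^s\le\sum_{r\in\Gamma,\ r\ge R_i}\frac{\min\{U_i(r),B_ir\}}{r}.$$

Every term is at most $B_i$ and at most $W_i(B_i,R_i)/R_i$, hence at most $P_i$. In the same way, every term with $r\ge GR_i$ is at most $Q_i$. At most $\log_2G=k+2$ levels lie in $[R_i,GR_i)$, and there are $K+1$ levels in all. ∎

### A.10 Proof of Lemma 5.4

Let $\tau_s=\mathbb E\sum_jT_j^s$.

*Stage $k+1$.* Let $Y_i\le B_i2^K$ be the total worth reserved for $i$ in this stage. These reservations form a feasible allocation, so

$$\mathrm{OPT}\ge\sum_i\min\{Y_i/R_i,B_i\}\ge2^{-K}\sum_iY_i.$$

If $T_j^{k+1}>0$, a bidder attaining this maximum reserved all that was left of the lot. The whole lot is then reserved by bidders with values at least $T_j^{k+1}$. Hence $2^{-k-1}\sum_jT_j^{k+1}\le\sum_iY_i$, and

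$$\tau_{k+1}\le2^{K+k+1}\,\mathrm{OPT}.\tag{6}$$

*Stages $1\le s\le k$.* Suppose that $T_j^s>2^{-4^s}T_j^{s+1}$. Since $T_j^s\le T_j^{s+1}$, one of the prices of stage $s$ satisfies $T_j^s/2\le\pi<T_j^s$.

Some bidder in a group of $\mathcal S_s$ has $b_{i,j}^s\ge T_j^s>\pi$. By (a), her group fully reserves the lot at price $\pi$, at a cost of at least $2^{-3s-2}T_j^s$. Summing over all items gives

$$\sum_jT_j^s\le2^{-4^s}\sum_jT_j^{s+1}+2^{3s+2}\sum_{S\in\mathcal S_s}\sum_{i\in S}C_i^s.$$

By (c), each group in $\mathcal S_s$ has the same expected cost in stage $s$ as each market group. By Lemma 5.3, this cost is at most $Z$. Hence

$$\tau_s\le2^{-4^s}\tau_{s+1}+2^{4s+3}Z.$$

Let $e_s=4+4^2+\dots+4^s$, with $e_0=0$. Unrolling the recursion gives

$$\tau_1\le Z\sum_{s=1}^k2^{4s+3-e_{s-1}}+2^{-e_k}\tau_{k+1}.$$

The terms of the sum are $128,\,128,\,1/32,\dots$, and each further term is less than half the previous one. The sum is therefore below $257$. Finally, $e_k\ge4^k+k-1\ge K+k+5$, so by (6) the last term is at most $\mathrm{OPT}/16$. ∎

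### A.11 Proof of Theorem 5.1

Let $E_{i,j}$ be the event that $i\in N$ and the final lot of item $j$ in her group is untouched at her turn. Since $\Pr[i\in N]=1/2$, Lemma 5.2 gives $\Pr[E_{i,j}]\ge1/4$.

Let $\bar R_i<2R_i$ be the least level that is at least $R_i$. Let $J_i$ be the set of items for which $E_{i,j}$ holds and $v_{i,j}/R_i>2T_j^1$. For each $j\in J_i$, bidder $i$ is offered half of item $j$ at a level of at least $\bar R_i$. Using $x_{i,j}\le 1$ and $\sum_jx_{i,j}v_{i,j}/R_i\le B_i$, we obtain

$$P_i\ge\min\Big\{\frac{U_i(\bar R_i)}{R_i},B_i\Big\}\ge\frac12\sum_{j\in J_i}x_{i,j}\frac{v_{i,j}}{R_i}.$$

The set $J_i$ is empty if $i\notin N$. Thus, for every bidder,

$$\mathbf 1[i\in N]\,P_i\ge\frac12\sum_jx_{i,j}\Big(\mathbf 1[E_{i,j}]\frac{v_{i,j}}{R_i}-2T_j^1\Big),$$

since the terms with $j\notin J_i$ are not positive. Sum over $i$, use $\sum_ix_{i,j}\le1$, and take expectations. With Lemma 5.4 this gives

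$$P\ge\frac{\mathrm{OPT}}8-\mathbb E\sum_jT_j^1\ge\frac{\mathrm{OPT}}{16}-257Z.$$

By (2), $(k+2)/G\le1/4$ and $(K+1)/G\le G/16$. So $Z\le P/4+GQ/16$, and by (4),

$$\frac{\mathrm{OPT}}{16}\le P+257Z\le66\,(P+GQ)=132\,G\cdot\mathrm{Rev}.$$

The competitive ratio is at most $2112\,G<17000\sqrt{\log_2H+7}$. Theorem 4.1 gives truthfulness, and Theorem 3.4 gives the matching lower bound. ∎

### A.12 Proof of Proposition 5.5

For each level $r\in\Gamma$, set aside a lot of size $1/(K+1)$ of every item. The bidders with $R_i\le r$ visit this lot in decreasing order of value, with ties broken by index. Each reserves as much as she can until her total worth $Y_{i,r}$ from the lots of level $r$ reaches $B_ir$.

After each item, bring the cumulative value of bidder $i$ to $\max_{r\ge R_i}Y_{i,r}$. Her reservations suffice for this. Charge $p_i=\min\{v_i/R_i,B_i\}$.

At the end, $Y_{i,r}=\min\{\hat U_i(r),B_ir\}$ for $r\ge R_i$. Here $\hat U_i(r)$ is the worth she would reserve at level $r$ if she took part with an unlimited budget. It does not depend on her report, so Lemma 3.3 gives truthfulness.

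Fix $r$ and consider the bidders with $R_i\le r$. Call one of them *full* if $Y_{i,r}=B_ir$ at the end. Let $\theta_j$ be the largest value for item $j$ among those who are not full. If $\theta_j>0$, the lot of item $j$ was entirely reserved at values of at least $\theta_j$. So $\sum_j\theta_j\le(K+1)\sum_iY_{i,r}$.

Under the allocation $x$, a full bidder has value at most $B_iR_i\le Y_{i,r}$. Any other bidder with $R_i\le r$ has value at most $\sum_jx_{i,j}\theta_j$. Since $p_i\ge Y_{i,r}/r$,

$$\sum_{i:R_i\le r}\sum_jx_{i,j}v_{i,j}\le(K+2)\sum_{i:R_i\le r}Y_{i,r}\le(K+2)\,r\sum_ip_i.$$

The bidders with $r/2<R_i\le r$ thus contribute at most $2(K+2)\sum_ip_i$ to $\mathrm{OPT}$. Summing over the $K+1$ levels proves the claim. ∎

## B Non-Truthfulness of Allocating to the Highest Running Virtual Bid

Consider the rule that hands out each item continuously to the bidder with the highest virtual bid $v_{i,j}/\max\{R_i,v_i/B_i\}$, where $v_i$ is her current cumulative value. A bidder leaves when $v_i=B_iH$, and she pays $\min\{v_i/R_i,B_i\}$.

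**Example 1.** Let $H=4$, with two bidders and two items.

| | Item 1 | Item 2 | ROI | Budget |
|---|---|---|---|---|
| Bidder 1 | 3 | 4 | 1 | 1 |
| Bidder 2 | 8 | 8 | 4 | 2 |

Bidder 2 bids $2$ until her value reaches $8$.

Under true reports, bidder 1 wins half of item 1. Her bid has then fallen to $2$, and bidder 2 wins the other half. On item 2, bidder 1 wins $1/8$ before her bid again falls to $2$. Bidder 2 then wins $1/2$ and leaves, and bidder 1 takes the remaining $3/8$. Her total value is $3.5$.

If bidder 1 reports ROI $2$, she bids $1.5$ on item 1. Bidder 2 takes all of it and leaves. Bidder 1 then receives all of item 2, for value $4$ and payment $1$. Both of her true constraints hold, so the misreport is profitable.
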